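\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\T{\mathbb{T}}
\def\Gc{\mathcal{G}}
\def\Oc{\mathcal{O}}
\def\Lc{\mathcal{L}}
\def\Dc{\mathcal{D}}
\def\Kc{\mathcal{K}}
\def\Pc{\mathcal{P}}
\def\Vc{\mathcal{V}}
\def\eps{\varepsilon}

\begin{document}

\title{Replication and identification of a default network with the bonds of a single firm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of $n$ firms in which only the zero-recovery bonds of one firm $A$ are traded. Each default intensity follows its own non-degenerate diffusion, with analytic coefficients of controlled growth, and jumps by fixed non-negative amounts when other firms default. The Brownian motions may be correlated. We prove two results for every such network. First, if the maturities form a sufficiently fine finite grid, the bonds of $A$ replicate the default risk and the spread risk of a firm exactly as long as a directed contagion path of surviving firms leads from it to $A$. For square-root intensities with independent noises, almost every choice of $2n$ maturities beyond the horizon can replace the grid. Second, exact observation of the credit curve of $A$ during an arbitrarily short period identifies, within this class of models, the whole part of the network which can affect $A$: the number of firms, their intensities, their risk-neutral dynamics, their correlations and the contagion coefficients. No default has to be observed.
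\end{abstract}

\textbf{MSC Classification (2020):} 91G40, 91G20, 60G44, 60H30, 93B30

\section*{Introduction}

Many credit exposures concern firms on which no liquid instrument exists. They have to be priced and hedged with the securities of other firms. In reduced form models, two firms are linked either because their spreads are correlated, or because the default of one raises the intensity of the other, as in Jarrow and Yu \cite{JY}. Goutte and Ngoupeyou \cite{GN} asked how to use such a link to price and hedge a claim on two firms $A$ and $B$ when only $A$ can be traded. With one bond of $A$ their market is incomplete, and they study the indifference price and the mean-variance hedge. General theories of the latter are given in \cite{CK,JMSS}. Two questions remain. Which risks of the other firms are really beyond the reach of the bonds of $A$? And since every price depends on the dynamics of these untraded firms, how could one know them? We answer both, for any number of firms, when $A$ has bonds of several maturities. Our model is the diffusion model with additive contagion, of which a square-root version is studied in \cite{GSS}. The precise conditions are in Assumption \ref{Hyp}.

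Concerning the first question, Bielecki, Jeanblanc and Rutkowski \cite{BJR} reduce replication with credit default swaps to the solvability of a linear system. Frey and Backhaus \cite{FB} compute hedges under spread risk and contagion, using instruments on the names of the portfolio. The difficulty is to establish the rank of the system from the coefficients of the model. Counting assets does not suffice, as unspanned stochastic volatility shows \cite{CG}. For diffusions with analytic price functions, Davis and Ob{\l}\'oj \cite{DO}, following an idea of \cite{BKR}, reduce completeness to invertibility at one point. They leave open its verification beyond two factors and the extension to jumps. The usual sufficient condition is that the payoffs have a Jacobian of full rank \cite{AR,HMT,KP}, and Schwarz \cite{Sz} relaxes it for two-dimensional diffusions. Here there are up to $2n$ sources of risk, half of them jumps, and every payoff depends only on the default time of $A$.

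Call a firm \emph{visible} if a directed contagion path of surviving firms leads from it to $A$. Theorem \ref{ThmSpan} states that a sufficiently fine finite grid of maturities spans the default and spread risks of all visible firms, and nothing else. Thus, under the pricing measure, correlation alone gives no hedge against the jump to default of an untraded firm, whereas contagion towards $A$, however weak or indirect, gives a perfect one. No exceptional parameter values have to be removed. In particular, the firms may have identical coefficients.

The second question is usually addressed with histories of defaults, in which contagion is hard to separate from common fluctuations \cite{AGS,Mori}. Theorem \ref{ThmId} gives a dichotomy. Either two networks of our class agree in everything which can affect $A$, up to the names of the firms, or the laws of their credit curves on any initial time interval are mutually singular. The closest work we know is that of Collin-Dufresne, Goldstein and Jones \cite{CGJ} on default-free affine models. We borrow from it the idea of observing the Taylor coefficients of the curve at maturity zero and their quadratic covariations. Our result is non-parametric, the number of factors is unknown, and the effects of defaults are recovered before any of them occurs.

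Both theorems rest on one rank property of these Taylor coefficients. Expansions at maturity are used for completeness in \cite{HMT}, and the property is analogous to the observability condition of Hermann and Krener \cite{HK}. Our main work is to prove it on every graph. We decompose the bond price over subnetworks and let the intensities tend to infinity. In this limit, each subnetwork connected to $A$ carries its own exponential in the maturity, and the poles of its amplitude give the contagion coefficients.

Section 1 presents the model. Section 2 treats replication and Section 3 identification. In Section 4 we return to mean-variance hedging. If the pricing density is square integrable, we find the bounded claims with zero tracking error and show that the variance optimal martingale measure (VOM) is an equivalent probability. Section 5 treats square-root intensities.

\section{The defaultable model}

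Let $I$ be a set of $n$ firms, with $A\in I$, and let $\Oc=(0,\infty)^I$. For $x\in\R^I$ and $C\subset I$ we write $x(C)=\sum_{i\in C}x_i$ and $x_C=(x_i)_{i\in C}$. We abbreviate $C\setminus\{j\}$ to $C\setminus j$. Interest rates are zero. Until Section 4 we work under the pricing measure $\Q$.

Let $W$ be a Brownian motion with $d\langle W^i,W^k\rangle_t=\rho_{ik}dt$, and let $(e_i)_{i\in I}$ be independent unit exponential variables, independent of $W$. The intensities and the default times are defined, from one default to the next, by
\begin{equation}\label{model}
\begin{split}
dX^i_t&=\mu_i(X^i_t)dt+\sigma_i(X^i_t)dW^i_t+\sum_{j\in I}b_{ji}\,dH^j_t,\qquad X_0\in\Oc,\\
\tau^i&=\inf\Big\{t:\int_0^tX^i_rdr\ge e_i\Big\},\qquad H^i_t=1_{\{\tau^i\le t\}}.
\end{split}
\end{equation}
Here $b_{ji}\ge0$ and $b_{jj}=0$. We put $b_j=(b_{ji})_{i\in I}$. We denote by $Y$ the solution of \eqref{model} without the jump term. Its generator is
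$$\Lc=\sum_i\mu_i(x_i)\partial_i+\frac12\sum_{i,k}a_{ik}(x)\partial_i\partial_k,\qquad a_{ik}(x)=\rho_{ik}\sigma_i(x_i)\sigma_k(x_k).$$
The following assumption is in force throughout.

\begin{Assumption}\label{Hyp}
\begin{enumerate}
\item The correlation matrix $\rho$ is positive definite.
\item The functions $\mu_i,\sigma_i$ are real analytic on $(0,\infty)$, with $\sigma_i>0$ and $\sigma_i(0+)=0$. From any starting point, $Y$ stays in $\Oc$ for all time.
\item There is $\gamma\in[0,1)$ such that, for every $k\ge0$, as $x\to\infty$,
$$\mu_i^{(k)}(x)=O(x^{1+\gamma-k}),\qquad \sigma_i^{(k)}(x)=O(x^{1+\gamma/2-k}).$$
\end{enumerate}
\end{Assumption}

This covers square-root intensities under the Feller condition, lognormal and Black--Karasinski intensities, and networks which mix these types.

Let $\G$ be the augmented filtration of $(W,H)$. We use the following standard facts; see \cite{Ku} and \cite[Section III.4]{JS}. There are no simultaneous defaults, $(X,H)$ is strong Markov, $W$ is a $\G$-Brownian motion, and $M^i_t=H^i_t-\int_0^t(1-H^i_r)X^i_rdr$ is a square integrable martingale. Every local martingale has a representation
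\begin{equation}\label{rep}
R_t=R_0+\sum_{i\in I}\int_0^t\big(Z^i_rdW^i_r+U^i_rdM^i_r\big)
\end{equation}
with predictable integrands. We take $U^i=0$ after $\tau^i$. The integrands are then unique $dt\otimes d\Q$-a.e.

\begin{Definition}[Visible firms]
Draw an edge $j\to i$ when $b_{ji}>0$. If $A\in J\subset I$, let $v(J)$ consist of $A$ and of the firms from which a directed path within $J$ leads to $A$. If $A\notin J$, let $v(J)=\emptyset$. A non-empty set $J$ is \emph{rooted} if $v(J)=J$. The set of visible firms at time $t$ is
$$V_t=v(\{i:\tau^i>t\}).$$
\end{Definition}

\subsection{Dynamics of the bonds}

The bond of $A$ with maturity $\theta$ has price $D^\theta_t=\Q(\tau^A>\theta\,|\,\Gc_t)$. Let $S_J(s,x)$ be the probability that $A$ survives until time $s$, when the intensities start at $x$ and $J$ is the set of firms initially alive. It depends on $x$ only through $x_J$, and $S_J=0$ if $A\notin J$. No edge goes from $J\setminus v(J)$ to $v(J)$, so the firms of $v(J)$ evolve autonomously. Hence
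$$S_J=S_{v(J)},\qquad D^\theta_t=S_{V_t}(\theta-t,X_t),\quad t\le\theta.$$
The sensitivity to the default of $j\in J$ is
$$\Delta_jS_J(s,x)=S_{J\setminus j}(s,x+b_j)-S_J(s,x).$$

\begin{Proposition}\label{Reg}
Let $A\in J\subset I$.
\begin{enumerate}
\item The function $S_J$ is $C^\infty$ on $[0,\infty)\times\Oc$, real analytic in $x$ for each $s$, and
\begin{equation}\label{PDE}
\partial_sS_J=\Lc S_J+\sum_{j\in J}x_j\Delta_jS_J,\qquad S_J(0,\cdot)=1.
\end{equation}
\item For $j\in J\setminus A$ and $s>0$, we have $S_J(s,x)\to S_{J\setminus j}(s,x+b_j)$ as $x_j\to\infty$, the other coordinates being fixed.
\item For $t>0$, the law of $X_t$ is absolutely continuous.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. Conditioning on the first default gives, with $Y_0=x$,
\begin{equation}\label{FK}
S_J(s,x)=\E\Big[e^{-\int_0^sY_u(J)du}+\int_0^se^{-\int_0^rY_u(J)du}\sum_{j\in J}Y^j_r\,S_{J\setminus j}(s-r,Y_r+b_j)\,dr\Big].
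\end{equation}
We argue by induction on $|J|$. The variable under the expectation lies in $[0,1]$ and is continuous in $s$ and in the path $Y$. This path depends continuously on $x$ in probability, so $S_J$ is continuous. Take a ball with closure in $\Oc$. By the Markov property, $S_J$ is the Feynman--Kac solution of \eqref{PDE} in this ball, with its own lateral boundary values. The initial value is constant and the source is smooth by induction. Local parabolic regularity \cite{Fr} gives smoothness inside the ball, up to $s=0$.

The functions $S_C(s,x+\sum_{j\in J\setminus C}b_j)$, for $A\in C\subset J$, solve a closed linear system on $(0,\infty)\times\Oc$. Its principal part is diagonal and locally uniformly parabolic, and its coefficients are analytic and independent of time. Classical solutions of such systems are real analytic in the space variables \cite[Chapter II]{Ei}.

2. Put $h=x_j^{-(1+\gamma)/2}$, and stop $Y^j$ at time $h$ or when it leaves $[x_j/2,2x_j]$. By Assumption \ref{Hyp}, its drift part is $o(x_j)$ and its martingale part has variance $o(x_j^2)$. So, with probability tending to one, $\int_0^hY^j_rdr\ge hx_j/2$, and this bound tends to infinity. The law of the other coordinates of $Y$ does not depend on $x_j$. Hence, with probability tending to one, $j$ defaults first and before $h$, while the other coordinates move by $o(1)$. The strong Markov property and the continuity of $S_{J\setminus j}$ give the limit.

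3. Almost surely, there is a rational $r<t$ with no default in $(r,t]$. On this event $X_t$ is the value of the diffusion $Y$ restarted from $X_r$ at time $r$. This diffusion has a transition density, since it is elliptic with smooth coefficients.
\end{proof}

The default of an invisible firm changes neither $V$ nor the visible intensities. It\^o's formula therefore gives, for $t\le\theta$ and with $V=V_{t-}$,
\begin{equation}\label{bond}
dD^\theta_t=\sum_{i\in V}\Big[\sigma_i(X^i_{t-})\,\partial_iS_V(\theta-t,X_{t-})\,dW^i_t+\Delta_iS_V(\theta-t,X_{t-})\,dM^i_t\Big].
\end{equation}

\subsection{The defaultable claims}

Fix a horizon $T$ and a finite set $\T$ of traded maturities, some of which may exceed $T$. Write $D=(D^\theta)_{\theta\in\T}$.

\begin{Definition}
A \emph{claim} is a variable $\psi\in L^2(\Gc_T,\Q)$. It is \emph{replicable} if $\psi=\E[\psi]+\int_0^T\pi_t\cdot dD_t$ for a predictable $\pi$ whose vector stochastic integral is a square integrable martingale. The \emph{visible history} is
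$$\Vc_T=\sigma\big(V_t,\ X^i_t1_{\{i\in V_t\}}:\ t\le T,\ i\in I\big).$$
\end{Definition}

The visible history records the default of each firm which was visible just before. Indeed, when the visible set drops from $V$ to $V'\ne\emptyset$, the defaulting firm is the only element of $V\setminus V'$ with an edge into $V'$. For example, let $b_{BA}>0$. Then the protection $1_{\{\tau^B\le T\wedge\tau^A\}}$ is $\Vc_T$-measurable. So is the counterparty claim of \cite{GN},
\begin{equation}\label{GNclaim}
g(D^\theta_T)1_{\{\tau^B>T\}}+f(D^\theta_{\tau^B-})1_{\{\tau^B\le T\}},
\end{equation}
when $\theta\ge T$ and $f,g$ are bounded measurable functions with $f(0)=g(0)$.

\section{Hedging defaultable claims with the bonds of one firm}

For a rooted set $V$ with $m$ elements, let $\Lambda_V(s_1,\dots,s_{2m};x)$ be the square matrix whose $k$-th row is $\big(\partial_iS_V(s_k,x),\Delta_iS_V(s_k,x)\big)_{i\in V}$. We call $\T$ \emph{spanning} if, $dt\otimes d\Q$-a.e.\ on $\{t\le T,\ V_t\ne\emptyset\}$, the matrix
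$$\Lambda_{V_t}(\theta_1-t,\dots,\theta_{2|V_t|}-t;X_t)$$
is defined and invertible, where $\theta_1<\theta_2<\cdots$ are the elements of $\T$ larger than $t$.

\begin{Theorem}\label{ThmSpan}
Under Assumption \ref{Hyp}, there is $\delta>0$, depending only on $(b,\mu,\sigma,\rho)$, such that $\T$ is spanning whenever it has at least $2n$ points in $(t,t+\delta)$ for every $t\in[0,T]$. For any spanning $\T$, the following hold.
\begin{enumerate}
\item A claim $\psi$ is replicable if and only if the integrands of $\E[\psi|\Gc_t]$ in \eqref{rep} satisfy, for each $i$,
\begin{equation}\label{crit}
Z^i_t=U^i_t=0\qquad dt\otimes d\Q\text{-a.e. on }\{i\notin V_t\}.
\end{equation}
The hedge needs only the next $2|V_{t-}|$ bonds to mature.
\item Every $\Vc_T$-measurable claim is replicable.
\item All claims on the history, up to $T\wedge\tau^A$, of the defaults and of the intensities of the surviving firms are replicable if and only if $b_{jA}>0$ for every $j\ne A$.
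\end{enumerate}
\end{Theorem}

The proof is in Section \ref{SecProof}. We first study the Taylor coefficients
$$f^J_k(x)=\partial_s^kS_J(0,x),\qquad \Delta_jf^J_k(x)=f^{J\setminus j}_k(x+b_j)-f^J_k(x).$$
By \eqref{PDE} they satisfy
\begin{equation}\label{rec}
f^J_0=1_{\{A\in J\}},\qquad f^J_{k+1}=\Lc f^J_k+\sum_{j\in J}x_j\Delta_jf^J_k.
\end{equation}
In particular they are real analytic on $\Oc$.

\subsection{Decomposition of the bond price over subnetworks}

Define
$$F_C=\sum_{E\subset C}(-1)^{|C\setminus E|}S_E,\qquad\text{so that}\qquad S_J=\sum_{C\subset J}F_C.$$
The function $F_C$ depends only on $(s,x_C)$. It vanishes unless $C$ is rooted: if $j\in C\setminus v(C)$, then $S_E=S_{E\setminus j}$ for all $E\subset C$, and the terms cancel in pairs. With $\Dc_jF(x)=F(x+b_j)-F(x)$, we have
\begin{equation}\label{DeltaF}
\Delta_jS_J=\sum_{j\in C\subset J}\big(\Dc_jF_{C\setminus j}-F_C\big).
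\end{equation}
Here too only rooted sets contribute, since $\Dc_jF_{C\setminus j}\not\equiv0$ requires that $C\setminus j$ be rooted and $b_j(C\setminus j)>0$. Inserting \eqref{DeltaF} in \eqref{PDE} and inverting the sum over subsets, we obtain
\begin{equation}\label{eqF}
\partial_sF_C=\Lc F_C-x(C)F_C+\sum_{j\in C}x_j\Dc_jF_{C\setminus j},\qquad F_C(0,\cdot)=1_{\{C=\{A\}\}}.
\end{equation}
We compare this system with one which contains no diffusion coefficient:
\begin{equation}\label{eqphi}
\partial_s\phi_C=-x(C)\phi_C+\sum_{j\in C}x_j\,b_j\cdot\nabla\phi_{C\setminus j},\qquad\phi_C(0,\cdot)=1_{\{C=\{A\}\}}.
\end{equation}
Solving by induction on $|C|$, we see that $\phi_C$ is an entire function of $(s,x_C)$ and that $\phi_C=0$ if $A\notin C$. Let $F_{C,k}$ and $\phi_{C,k}$ be the $k$-th derivatives in $s$ at $s=0$.

\begin{Lemma}\label{Scale}
Put $F^\eps_{C,k}(x)=\eps^{k-|C|+1}F_{C,k}(x/\eps)$. As $\eps\downarrow0$, $F^\eps_{C,k}\to\phi_{C,k}$ locally uniformly on $\Oc$, together with all derivatives.
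\end{Lemma}

\begin{proof}
The two functions are equal for $k=0$. By \eqref{eqF},
$$F^\eps_{C,k+1}=\Lc^\eps F^\eps_{C,k}-x(C)F^\eps_{C,k}+\sum_{j\in C}x_j\frac{F^\eps_{C\setminus j,k}(x+\eps b_j)-F^\eps_{C\setminus j,k}(x)}{\eps},$$
where $\Lc^\eps$ has drift $\eps^2\mu_i(x_i/\eps)$ and diffusion matrix $\eps^3a(x/\eps)$. By Assumption \ref{Hyp}, these coefficients and all their derivatives are $O(\eps^{1-\gamma})$ on compact sets. By induction on $k$, the right-hand side converges with all derivatives, and its limit is $\phi_{C,k+1}$ by \eqref{eqphi}.
\end{proof}

Call $x\in\Oc$ \emph{non-resonant} if the sums $x(E)$, $E\subset I$, are distinct. The functions $s^ke^{-x(E)s}$ are then linearly independent.

\begin{Lemma}\label{Pole}
For $A\in C$ and $x\in\Oc$,
\begin{equation}\label{expo}
\phi_C(s,x)=w_C(x)e^{-x(C)s}+\sum_{A\in E\subsetneq C}P_{C,E}(s,x)e^{-x(E)s},
\end{equation}
where each $P_{C,E}$ is a polynomial in $s$. Its coefficients and $w_C$ are rational functions of $x_C$, whose denominators are products of sums of coordinates. If $A\in E$ and $j\notin E$, then
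\begin{equation}\label{residue}
\lim_{x_j\to0}x_j\,w_{E\cup\{j\}}(x)=-b_j(E)\,w_E(x)
\end{equation}
as rational functions of $x_E$. Finally, $w_C\not\equiv0$ if and only if $C$ is rooted.
\end{Lemma}

\begin{proof}
We have $\phi_{\{A\}}=e^{-x_As}$, so $w_{\{A\}}=1$. By induction, the source in \eqref{eqphi} is a sum of terms $Q_E(s,x)e^{-x(E)s}$ with $E\subsetneq C$ and $Q_E$ polynomial in $s$. Let $P_{C,E}$ be the unique polynomial solution of $(\partial_s+x(C\setminus E))P=Q_E$, and put $w_C=-\sum_EP_{C,E}(0,\cdot)$. This gives \eqref{expo}.

Now let $C=E\cup\{j\}$. Only the term of index $j$ in the source contains $e^{-x(E)s}$. Hence $Q_E=x_j\big(b_j\cdot\nabla w_E-s\,b_j(E)w_E\big)$ and
\begin{equation}\label{PCE}
P_{C,E}=b_j\cdot\nabla w_E-s\,b_j(E)w_E+\frac{b_j(E)w_E}{x_j}.
\end{equation}
Fix $x_E$ with distinct subset sums, and expand \eqref{expo} in a Laurent series at $x_j=0$. Each coefficient is a combination of the independent functions $s^ke^{-x(E')s}$, $E'\subset E$. The coefficients of negative powers vanish, because $\phi_C$ is entire. Keeping the part with $E'=E$, we find that $w_Ce^{-x_js}+P_{C,E}$ has no pole at $x_j=0$. Taking $s=0$ and using \eqref{PCE} gives \eqref{residue}.

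Let $C\ne\{A\}$ be rooted, and let $j$ be a firm at maximal distance from $A$ within $C$. Then $C\setminus j$ is rooted and $b_j(C\setminus j)>0$. So $w_C\not\equiv0$ by \eqref{residue} and induction. If $C$ is not rooted, then $F_C=0$. Lemma \ref{Scale} gives $\phi_C=0$, and hence $w_C=0$.
\end{proof}

\subsection{Rank of the sensitivities}

\begin{Proposition}\label{Rank}
Let $V$ be rooted. Consider the matrix with rows indexed by $k\ge0$ and with the $2|V|$ columns $(\partial_jf^V_k)_k$ and $(\Delta_jf^V_k)_k$, $j\in V$. One of its minors of order $2|V|$ is non-zero for almost every $x\in\Oc$.
\end{Proposition}

\begin{proof}
Let $d_j$ be the length of a shortest path from $j$ to $A$ within $V$, and let $\Pc_j$ be the family of the vertex sets of these shortest paths. A rooted set $C\subset V$ which contains $j$ has at least $d_j+1$ elements, with equality exactly when $C\in\Pc_j$.

\emph{First step: the limit of each column.} Define
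$$\alpha_j=\sum_{C\in\Pc_j}\partial_j\phi_C,\qquad\beta_j=\sum_{C\in\Pc_j}\big(b_j\cdot\nabla\phi_{C\setminus j}-\phi_C\big).$$
Using \eqref{DeltaF}, and summing over the rooted sets $C\subset V$ which contain $j$, we have
\begin{align*}
\eps^{k-d_j-1}(\partial_jf^V_k)(x/\eps)&=\sum_C\eps^{|C|-1-d_j}\,\partial_jF^\eps_{C,k}(x),\\
\eps^{k-d_j}(\Delta_jf^V_k)(x/\eps)&=\sum_C\eps^{|C|-1-d_j}\Big[\frac{F^\eps_{C\setminus j,k}(x+\eps b_j)-F^\eps_{C\setminus j,k}(x)}{\eps}-F^\eps_{C,k}(x)\Big].
\end{align*}
By Lemma \ref{Scale}, these converge to $\partial_s^k\alpha_j(0,x)$ and $\partial_s^k\beta_j(0,x)$.

\emph{Second step: independence in the limit.} By Lemma \ref{Pole}, we can fix a non-resonant $x$ with $w_C(x)\neq0$ for all rooted $C$. Suppose that
$$\sum_{l\in V}\big(z_l\alpha_l(s,x)+u_l\beta_l(s,x)\big)=0\quad\text{for all }s,$$
with coefficients not all zero. Choose $j$ with $(z_j,u_j)\ne(0,0)$ and $d_j$ maximal, and take $C\in\Pc_j$. If $l\ne j$ and $d_l\le d_j$, no set of $\Pc_l$ contains $j$. Also, all sets of $\Pc_j$ have the same size. So, by \eqref{expo}, the exponential $e^{-x(C)s}$ enters the relation only through $z_j\partial_j\phi_C-u_j\phi_C$. Its coefficient is
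$$z_j\big(\partial_jw_C(x)-s\,w_C(x)\big)-u_jw_C(x).$$
This must vanish for all $s$. Thus $z_j=0$ and then $u_j=0$, a contradiction.

\emph{Third step: return to the model.} The functions $\alpha_j(\cdot,x),\beta_j(\cdot,x)$ are entire and linearly independent. Some maximal minor of the matrix of their derivatives at zero is therefore non-zero. The normalization in the first step only multiplies rows and columns by powers of $\eps$. So the same minor of the original matrix is non-zero at $x/\eps$ for small $\eps$. It is analytic on the connected set $\Oc$, hence non-zero almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{ThmSpan}}\label{SecProof}

\emph{First step: fine grids are spanning.} For each rooted $V$, choose a point $x^V$ at which the minor of Proposition \ref{Rank} is non-zero. By Lemma \ref{Cheb} in the Appendix, there is $\delta_V>0$ such that $\Lambda_V(s_1,\dots,s_{2|V|};x^V)$ is invertible for all distinct $s_k\in(0,\delta_V)$. For any such $s_k$, the determinant is analytic in $x$ by Proposition \ref{Reg}, and so it is non-zero for almost every $x$. Take $\delta=\min_V\delta_V$. Since $X_t$ has a density for $t>0$, the first assertion follows.

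\emph{Second step: the replicable claims.} By \eqref{bond} and the uniqueness in \eqref{rep}, a replicable claim satisfies \eqref{crit}. Conversely, assume \eqref{crit}. Hold the next $2|V_{t-}|$ bonds to mature, in the quantities $\pi_t$ which solve
$$\Lambda_{V_{t-}}(\theta_1-t,\dots,\theta_{2|V_{t-}|}-t;X_{t-})^{\top}\pi_t=\big(Z^i_t/\sigma_i(X^i_{t-}),\ U^i_t\big)_{i\in V_{t-}}.$$
Put $\pi=0$ after $\tau^A$ and on the null set where the matrix is singular. This process is predictable, and \eqref{bond} gives $\int_0^t\pi\cdot dD=\E[\psi|\Gc_t]-\E[\psi]$.

\emph{Third step: the visible history.} The process $\Xi_t=(V_t,(X^i_t)_{i\in V_t})$ is Markov in $\G$. Let $g$ be bounded and continuous. As in the proof of Proposition \ref{Reg}, we have $\E[g(\Xi_r)|\Gc_t]=u(r-t,\Xi_t)$ for $t\le r$, where $u$ is bounded, continuous, and smooth at positive times. By It\^o's formula, this martingale satisfies \eqref{crit}.

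Consider now a product $g_1(\Xi_{t_1})\cdots g_k(\Xi_{t_k})$ with $t_1<\dots<t_k\le T$. On $[t_{k-1},t_k]$, its conditional expectation is such a martingale multiplied by a bounded $\Gc_{t_{k-1}}$-measurable factor. Its value at $t_{k-1}$ is a product of the same form with $k-1$ factors. By induction, the product satisfies \eqref{crit}. These products are total in $L^2(\Vc_T)$, and \eqref{crit} defines a closed subspace. This proves point 2.

\emph{Fourth step: completeness until $\tau^A$.} If $b_{jA}>0$ for all $j\ne A$, every surviving firm is visible before $\tau^A$, and point 2 applies. Suppose that $b_{jA}=0$ for some $j\ne A$. With positive probability, $j$ and $A$ are the only survivors during $[T/2,T]$, and $j$ is then invisible. So the claim $M^j_{T\wedge\tau^A}$ violates \eqref{crit}.\qed

\begin{Remark}
Volatility cannot be omitted. Let two firms $B$ and $B'$ have the same constant intensity, and let their only edges lead to $A$ and have the same weight. Every bond of $A$ then has the same jump whichever of them defaults first, so $M^B_T-M^{B'}_T$, stopped at the first default, is not replicable. Note also that the theorem gives no lower bound on $\delta$. The gains are square integrable, but the positions may be unbounded near the zeros of $\det\Lambda_V$.
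\end{Remark}

\section{Pricing: identification of the network from the credit curve}

The price $\E[\psi]$ of a replicable claim depends on the coefficients of the untraded firms. We show that the curve of $A$ determines them. For $\eta>0$, the observation is
$$\Gamma^\eta=\big(D^{t+s}_t\big)_{0\le t<\eta,\ 0\le s<\eta}.$$
It is determined by its values at rational $(t,s)$, so we view it as a random sequence.

Some data can never affect $A$. These are the firms outside $v(I)$, and the edges $j\to i$ with $i\notin v(I\setminus j)$. Such an edge lies on no simple path to $A$, and it acts only when $i$ has become invisible for good. Deleting these firms and edges gives the \emph{reduced network}. This changes neither the law of the visible history nor that of $\Gamma^\eta$. Two reduced networks are \emph{isomorphic} if a bijection between their firms fixes $A$ and preserves $X_0$, $\mu$, $\sigma$, $\rho$ and $b$.

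\begin{Theorem}\label{ThmId}
Consider two networks satisfying Assumption \ref{Hyp}, possibly of different sizes, and let $\eta>0$. If their reduced networks are isomorphic, the two laws of $\Gamma^\eta$ are equal. Otherwise these laws are mutually singular.
\end{Theorem}

Mutual singularity is preserved by equivalent changes of measure. So the curve may be observed under any historical probability equivalent to $\Q$ on $\Gc_\eta$, with unknown risk premia. In this sense the curve identifies the risk-neutral law of the visible history, and hence the price of every claim in point 2 of Theorem \ref{ThmSpan}.

\subsection{The short end of the curve}

Let $I$ be rooted, and write $S=S_I$ and $f_k=f^I_k$. Let $N_d$ be the set of firms $j$ at distance $d_j=d$ from $A$, and let $x_{<d}=(x_j)_{d_j<d}$. Let $p_j>0$ be the sum, over the shortest paths from $j$ to $A$, of the products of the coefficients $b$ along the path. In particular $p_A=1$.

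\begin{Lemma}\label{Layers}
For each $d\ge0$, there are functions $h,r,r_j$ such that
\begin{align}
f_{d+1}&=-\sum_{j\in N_d}p_jx_j+h(x_{<d}),\label{lay1}\\
f_{d+2}&=-\sum_{j\in N_{d+1}}p_jx_j+\sum_{j\in N_d}\Big[p_j\big(x_j^2-\mu_j(x_j)\big)+x_jr_j(x_{<d})\Big]+r(x_{<d}).\label{lay2}
\end{align}
\end{Lemma}

\begin{proof}
For $J\subset I$, let $p^J_j$ be the part of $p_j$ coming from paths contained in $J$. We prove by induction that $f^J_{d+1}$ has the form \eqref{lay1} with coefficients $p^J_j$, and that it depends on $J$ only through the firms at distance at most $d$. This holds for $f^J_1=-x_A1_{\{A\in J\}}$. Assume it for $d$, and let $j\in J$.
\begin{itemize}
\item If $d_j>d$, then $b_{ji}=0$ whenever $d_i<d$. So $\Delta_jf^J_{d+1}=-\sum_{i\in N_d}b_{ji}p^J_i$. This equals $-p^J_j$ if $d_j=d+1$, and zero otherwise.
\item If $d_j=d$, removing $j$ does not change $p^J_i$ for $i\in N_d\setminus j$. So $\Delta_jf^J_{d+1}$ is $p^J_jx_j$ plus a function of $x_{<d}$.
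\item If $d_j<d$, then $\Delta_jf^J_{d+1}$ is a linear function of $x_{N_d}$ plus a function of $x_{<d}$.
\end{itemize}
Moreover $\Lc f^J_{d+1}$ is $-\sum_{j\in N_d}p^J_j\mu_j(x_j)$ plus a function of $x_{<d}$. Substitution in \eqref{rec} gives \eqref{lay2} for $f^J_{d+2}$, and the induction hypothesis for $d+1$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmId}}

The first assertion was explained above. Assume that both networks are reduced and that the laws are not mutually singular. Objects of the second network carry a tilde.

\emph{First step: a change of variables.} We can couple the two models so that the event $\Omega_0=\{\Gamma^\eta=\tilde\Gamma^\eta\}$ has positive probability. Fix $\eps_0>0$. Choose $t_0\in(0,\eta)$ so small that, with positive probability on $\Omega_0$, there is no default in either model on $[0,t_0]$ and
\begin{equation}\label{close}
|X_{t_0}-X_0|+|\tilde X_{t_0}-\tilde X_0|<\eps_0.
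\end{equation}
By Proposition \ref{Rank}, for $k$ large, the maps $f=(f_1,\dots,f_k)$ and $\tilde f=(\tilde f_1,\dots,\tilde f_k)$ are immersions outside null sets. A point where $\tilde f$ is an immersion has a neighbourhood $\tilde O$ on which $g\circ\tilde f=\mathrm{id}$, for some analytic map $g$ from an open subset of $\R^k$ to $\tilde\Oc$. Countably many such neighbourhoods cover these points, and $\tilde X_{t_0}$ has a density. On $\Omega_0$ we have $f(X_t)=\tilde f(\tilde X_t)$ before $\eta$ and before the first default.

We can therefore choose $g$, a ball $O\subset\Oc$ on which $\Psi=g\circ f$ is defined, a time $t_1\in(t_0,\eta)$ and an event $\Omega_1\subset\Omega_0$ of positive probability, with the following properties. On $\Omega_1$, \eqref{close} holds, no default occurs on $[0,t_1]$, and
$$X_t\in O,\qquad\tilde X_t=\Psi(X_t),\qquad t_0\le t\le t_1.$$
Quadratic covariations are almost sure limits along a suitable deterministic sequence of partitions. They can thus be compared path by path on $\Omega_1$. At $x=X_{t_0}$ we obtain
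\begin{equation}\label{conj}
\tilde S(s,\Psi(x))=S(s,x)\quad(0\le s<\eta),\qquad\tilde a(\Psi(x))=\nabla\Psi(x)\,a(x)\,\nabla\Psi(x)^\top.
\end{equation}
Since $X_{t_0}$ has a density, \eqref{conj} holds on a set of positive Lebesgue measure. By analyticity it holds on $O$. The second identity shows that $\nabla\Psi$ is surjective. The first gives $\tilde f\circ\Psi=f$, so $\nabla\Psi$ is injective almost everywhere. The two networks therefore have the same size.

Introduce the coordinates $y_j=\int_1^{x_j}du/\sigma_j(u)$, with inverse $x_j=\chi_j(y_j)$, and likewise $\tilde y_l$ and $\tilde\chi_l$. The diffusion matrices become the constants $\rho$ and $\tilde\rho$. By \eqref{conj}, $\Psi$ is then a local isometry between two Euclidean spaces. Hence $\tilde y$ is an invertible affine function of $y$.

\emph{Second step: separation of the firms.} We prove by induction on $d$ that, after relabelling, $\tilde N_d=N_d$ and
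\begin{equation}\label{aff}
\Psi_j(x)=c_jx_j+c'_j,\qquad c_j>0,\qquad j\in N_d.
\end{equation}
For $d=0$ this follows from $f_1=-x_A$. Assume it at all distances smaller than $d$. Fixing $x_{<d}$ also fixes $\tilde x_{<d}$. On the resulting slice, the remaining $y_j$ and the remaining $\tilde y_l$ are two affine systems of coordinates. Denote their differentials on the slice by $\ell_j$ and $\tilde\ell_l$.

By Lemma \ref{Layers}, for each real $\lambda$ the function $f_{d+2}+\lambda f_{d+1}$ has on the slice the two forms
\begin{equation}\label{ridge}
\sum_jg_j(y_j)=\sum_l\tilde g_l(\tilde y_l),
\end{equation}
where, for $j\in N_d$ and up to a constant,
$$g_j=p_j\big(\chi_j^2-\mu_j(\chi_j)\big)+(r_j-\lambda p_j)\chi_j.$$
No $\chi_j$ or $\tilde\chi_l$ is affine, since $\chi_j'=\sigma_j(\chi_j)$ and $\sigma_j$ is not constant. If $\chi_j'''\not\equiv0$, then $g_j'''\equiv0$ for at most one $\lambda$. Otherwise $\chi_j$ is a polynomial of degree two. Since $\mu_j(x)=o(x^2)$, the function $g_j$ then grows like $y_j^4$, and $g_j'''\not\equiv0$. By analyticity we can choose $\lambda$ and a point of the slice at which $g_j'''$ and $\chi_j''$ are non-zero for all $j\in N_d$, and $\tilde\chi_l''\ne0$ for all $l\in\tilde N_d$.

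At this point the third differential of \eqref{ridge} reads $\sum_jg_j'''\ell_j^3=\sum_l\tilde g_l'''\tilde\ell_l^3$. By Lemma \ref{Cubic}, each $\ell_j$ with $j\in N_d$ is proportional to some $\tilde\ell_l$. The second differential of $f_{d+1}=\tilde f_{d+1}\circ\Psi$ reads
$$\sum_{j\in N_d}p_j\chi_j''\ell_j^2=\sum_{l\in\tilde N_d}\tilde p_l\tilde\chi_l''\tilde\ell_l^2.$$
So $(\ell_j)_{j\in N_d}$ and $(\tilde\ell_l)_{l\in\tilde N_d}$ have the same span. The correspondence $j\mapsto l$ is therefore a bijection from $N_d$ to $\tilde N_d$, and we relabel accordingly.

We now let $y_{<d}$ vary. For $j\in N_d$ we have $\tilde y_j=\lambda_jy_j+m_j(y_{<d})$, with $\lambda_j\ne0$ and $m_j$ affine. Differentiating \eqref{lay1} in $y_j$ gives
$$p_j\chi_j'(y_j)=\lambda_j\tilde p_j\,\tilde\chi_j'\big(\lambda_jy_j+m_j(y_{<d})\big).$$
The left-hand side does not depend on $y_{<d}$, and $\tilde\chi_j'$ is constant on no interval. So $m_j$ is constant. Integrating, we find that $\tilde p_j\Psi_j(x)-p_jx_j$ is constant, which is \eqref{aff}.

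\emph{Third step: the diffusion coefficients.} The map $\Psi$ is now affine and diagonal. By analyticity, \eqref{conj} extends to $\{x\in\Oc:\Psi(x)\in\Oc\}$, which is a product of half-lines. Let $x_j\to\infty$ and use point 2 of Proposition \ref{Reg}. We get
$$(\Delta_j\tilde S)(s,\Psi(x))=\Delta_jS(s,x),\qquad 0<s<\eta,$$
for $j\ne A$. It also holds for $j=A$, since $\Delta_AS=-S$. Subtract the equations \eqref{PDE} of the two networks. The second order terms cancel by \eqref{conj}, which leaves
$$\sum_{j\in I}\Big(\mu_j(x_j)-\frac{\tilde\mu_j(\Psi_j(x))}{c_j}\Big)\partial_jS(s,x)+\sum_{j\in I}\big(x_j-\Psi_j(x)\big)\Delta_jS(s,x)=0.$$
By Proposition \ref{Rank}, all the coefficients vanish. Hence $\Psi=\mathrm{id}$ and $\tilde\mu=\mu$. Then \eqref{conj} gives $\tilde\sigma=\sigma$ and $\tilde\rho=\rho$.

\emph{Fourth step: the contagion coefficients.} We now have $f_k=\tilde f_k$ on $\Oc$ for all $k$. For $A\in C$, put $\partial_C=\prod_{j\in C\setminus A}\partial_j$. This operator annihilates $F_E$ unless $E\supset C$. By Lemma \ref{Scale},
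$$\partial_C\big[\eps^{k-|C|+1}f_k(x/\eps)\big]=\sum_{E\supset C}\eps^{|E|-|C|}\partial_CF^\eps_{E,k}(x)\longrightarrow\partial_C\phi_{C,k}(x).$$
Thus $\partial_C\phi_C=\partial_C\tilde\phi_C$. At a non-resonant point, the coefficient of $s^{|C|-1}e^{-x(C)s}$ in $\partial_C\phi_C$ is $(-1)^{|C|-1}w_C$. Hence $w_C=\tilde w_C$ for all $C$. By Lemma \ref{Pole}, the two networks have the same rooted sets, and
\begin{equation}\label{bE}
b_j(E)=\tilde b_j(E)\qquad\text{for every rooted }E\text{ and every }j\notin E.
\end{equation}
The set $v(I\setminus j)$ is the union of the rooted sets which avoid $j$, so it is the same in both networks. If $i\notin v(I\setminus j)$, then $b_{ji}=\tilde b_{ji}=0$ because the networks are reduced. Otherwise, let $E$ be the vertex set of a simple path from $i$ to $A$ which avoids $j$. Apply \eqref{bE} to $E$ and, if $i\ne A$, to $E\setminus i$. The difference gives $b_{ji}=\tilde b_{ji}$.

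\emph{Fifth step: the initial intensities.} On $\Omega_1$ we have $\tilde X_{t_0}=X_{t_0}$, so \eqref{close} gives $|X_0-\tilde X_0|<\eps_0$. The relabelling may depend on $\eps_0$, but there are only finitely many relabellings. One of them works for arbitrarily small $\eps_0$, and it is an isomorphism.\qed

\begin{Remark}
Here too volatility is needed. Take two firms with $\mu=\sigma=0$ and one edge $B\to A$ of weight $b$. Then $\tau^A$ has the law of $\min(E_1,E_2+E_3)$, for independent exponential variables with rates $x_A$, $x_B$ and $b$. Exchanging $x_B$ and $b$ leaves the curve unchanged until the first default. Theorem \ref{ThmId} concerns exact observations, and we make no claim about stability under noise.
\end{Remark}

\section{Mean-variance approach: tracking error and positivity of the VOM}

Let $\T$ be spanning. Let the historical probability $\P$ be equivalent to $\Q$ on $\Gc_T$, with $L_T=d\Q/d\P\in L^2(\P)$, and put $L_t=\E^\P[L_T|\Gc_t]$. Let $\Kc$ be the closure in $L^2(\P)$ of the simple gains. These are the finite sums of terms $h(D^\theta_t-D^\theta_r)$, with $\theta\in\T$, $r\le t\le T$ and $h$ bounded and $\Gc_r$-measurable.

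Since $L_T\perp\Kc$, we have $1\notin\Kc$. Let $\bar Z$ be the unique element of $\R+\Kc$ which is orthogonal to $\Kc$ and has mean one. It is the density of the VOM, which is a priori a signed measure \cite{DS,Sch}. For $\psi\in L^2(\P)$, orthogonal projection gives
$$\min_{g\in\Kc}\E^\P\big[(x+g-\psi)^2\big]=\frac{\big(x-\E^\P[\bar Z\psi]\big)^2}{\E^\P[\bar Z^2]}+\xi_0.$$
The tracking error $\xi_0$ is the squared distance from $\psi$ to $\R+\Kc$.

\begin{Proposition}\label{MV}
Under these assumptions:
\begin{enumerate}
\item a bounded claim has $\xi_0=0$ if and only if it satisfies \eqref{crit};
\item $\bar Z>0$ almost surely, so the mean-variance price $\E^\P[\bar Z\psi]$ is an expectation under an equivalent martingale measure.
\end{enumerate}
\end{Proposition}

Point 2 adapts the argument of Delbaen and Schachermayer \cite{DS} for continuous prices. The spanning property takes the place of continuity.

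\begin{proof}
\emph{First step.} Let $\zeta\in L^2(\P)$ be orthogonal to $\Kc$, and let $R_t=\E^\P[\zeta|\Gc_t]/L_t$. Both $R$ and $RD^\theta$ are $\Q$-martingales. If $(z,u)$ are the integrands of $R$ in \eqref{rep}, then \eqref{bond} gives, a.e.\ and for each traded $\theta>t$,
$$\sum_{i\in V_t}\Big[\sigma_i(X^i_t)(\rho z_t)_i\,\partial_iS_{V_t}(\theta-t,X_t)+X^i_tu^i_t\,\Delta_iS_{V_t}(\theta-t,X_t)\Big]=0.$$
Since $\T$ is spanning,
\begin{equation}\label{orth}
(\rho z_t)_i=u^i_t=0\quad\text{a.e. on }\{i\in V_{t-}\}.
\end{equation}

\emph{Second step: the tracking error.} Let $\psi$ be bounded and satisfy \eqref{crit}. By \eqref{orth}, $R_t\E^\Q[\psi|\Gc_t]$ is a local martingale. It is dominated by a multiple of $|R|$, so it is a martingale. Hence $\E^\P[\zeta\psi]=0$ whenever $\zeta\perp\R+\Kc$, and $\xi_0=0$.

Conversely, if $\xi_0=0$, then $\psi$ is a limit in $L^1(\Q)$ of constants plus simple gains. Let $h$ be bounded, predictable and zero on $\{i\in V_{t-}\}$. The martingales $\int h\,dM^i$ and $\int h\,d(\rho^{-1}W)^i$, stopped so as to be bounded, are orthogonal under $\Q$ to the constants and the gains. So they are orthogonal to $\psi$. Taking $h=\operatorname{sign}U^i$ and $h=\operatorname{sign}Z^i$ on $\{i\notin V_{t-}\}$, respectively, gives \eqref{crit}.

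\emph{Third step: positivity.} Take $\zeta=\bar Z$, and put $\hat Z_t=\E^\Q[\bar Z|\Gc_t]$ and $\Pi_t=\E^\P[\bar Z^2|\Gc_t]$. Approximate $\bar Z$ in $L^2(\P)$ by constants plus simple gains. Their value processes $G^k$ converge to $\hat Z$ uniformly in probability, and $\E^\P[\bar ZG^k_T|\Gc_t]=L_tR_tG^k_t$. In the limit,
\begin{equation}\label{prod}
\Pi=LR\hat Z.
\end{equation}
Moreover $\hat Z$ can jump only at defaults of visible firms. By \eqref{orth}, $R$ does not jump at those times. So $R$ and $\hat Z$ have no common jump.

Put $q_t=\P(\bar Z\ne0|\Gc_t)$ and $\kappa_t=\E^\P[L_T^2|\Gc_t]/L_t^2$. The paths of $\kappa$ are bounded. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
(LR)^2\le\Pi q,\qquad\hat Z^2\le\Pi\kappa.
\end{equation}
With \eqref{prod}, this gives $q\ge1/\kappa$ on $\{\Pi>0\}$. Let $T_k=\inf\{t:\Pi_t\le1/k\}\wedge T$. Consider the event that $\Pi_{T_k}>0$ for all $k$ and $\Pi_{T_k}\to0$. It belongs to $\bigvee_k\Gc_{T_k}$, and $\bar Z=0$ on it. So $q_{T_k}\to0$ on it, and it must be null.

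Therefore, on $\{\inf_t\Pi_t=0\}$, there is $k$ with $\Pi_{T_k}=0$ and $\Pi_{T_k-}\ge1/k$. By \eqref{prod} and \eqref{CS}, both $R$ and $\hat Z$ then jump to zero at $T_k$, which is impossible. So $\inf_t\Pi_t>0$ almost surely. By \eqref{prod}, $R$ and $\hat Z$ stay away from zero and have the same sign. A change of sign would be a common jump. Since $R_0=1$, we conclude that $\bar Z=L_TR_T>0$.
\end{proof}

\begin{Remark}
Positivity is not automatic in defaultable markets. In the explicit one-bond example which concludes \cite{GN}, the formula given there for the relative jump $\rho^A$ of the density yields $\rho^A=-1$. The VOM of that example gives no mass to default.
\end{Remark}

\section{Special case: square-root intensities and fixed maturities}

In the affine case, no short maturities are needed for hedging.

\begin{Proposition}\label{CIR}
Let $\rho$ be the identity matrix, $\mu_i(x)=\mu^0_i-\kappa_ix$ and $\sigma_i(x)=\nu_i\sqrt x$, with $\nu_i>0$ and $2\mu^0_i\ge\nu_i^2$. Let $b\ge0$ be arbitrary. Then $\T=\{\theta_1,\dots,\theta_{2n}\}$ is spanning for Lebesgue almost every $(\theta_k)\in(T,\infty)^{2n}$.
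\end{Proposition}

\begin{proof}
For $u\in[0,\infty)^I$, the affine transform formula reads
$$\E\big[e^{-\int_0^sY_r(J)dr-u\cdot Y_s}\big]=e^{-h_0(s,u)-h(s,u)\cdot x}.$$
Here $h\ge0$. The functions $h_0,h$ solve Riccati equations and are real analytic near $[0,\infty)\times[0,\infty)^I$. Differentiating in $u$, we see that this semigroup maps a polynomial times $e^{-u\cdot x}$ to a function of the same form. The new coefficients and exponent depend analytically on $s$ and on the old ones. The same is true of translation by $b_j$ and of multiplication by $x_j$.

Iterate \eqref{FK} and divide the integration variables by $s$. Then $S_J$ becomes a finite sum of integrals over fixed compact simplices, with integrands jointly analytic in all variables. So $S_J$ is jointly analytic on $(0,\infty)\times\Oc$.

For each rooted $V$, the function $\det\Lambda_V$ is thus analytic in all its arguments. It is not identically zero, by the first step of Section \ref{SecProof}, so its zero set is null. By translation invariance and Fubini's theorem, for almost every $(\theta_k)$, the determinant built from any $2|V|$ of the $\theta_k-t$ is non-zero for almost every $(t,x)\in[0,T]\times\Oc$. We conclude with point 3 of Proposition \ref{Reg}.
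\end{proof}

For two firms with $b=b_{BA}>0$, the minor of Proposition \ref{Rank} is explicit. The recursion \eqref{rec} gives
$$\det\big(\Delta_Af_k,\ \partial_Af_k,\ \Delta_Bf_k,\ \partial_Bf_k\big)_{0\le k\le3}=b^2\big(x_B^2-bx_B+\mu^0_B+b(\kappa_B-2\kappa_A)\big).$$
In this case, for almost every choice of four maturities beyond $T$, the four bonds of $A$ replicate the counterparty claim \eqref{GNclaim} whenever $f(0)=g(0)$.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{Theorem}{0}

Both lemmas are classical. The second is the simplest case of the uniqueness of tensor decompositions \cite{Kr}.

\begin{Lemma}\label{Cheb}
Let $g_1,\dots,g_N\in C^\infty([0,1])$ have linearly independent Taylor series at zero. There is $\delta>0$ such that $\det(g_l(s_k))\ne0$ for all distinct $s_1,\dots,s_N\in(0,\delta)$.
\end{Lemma}

\begin{proof}
After a change of basis, $g_l(s)=s^{k_l}h_l(s)$ with $k_1<\dots<k_N$, $h_l$ smooth and $h_l(0)=1$. The Wronskian of $g_1,\dots,g_r$ is
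$$s^{k_1+\dots+k_r-r(r-1)/2}\Big(\prod_{l<l'\le r}(k_{l'}-k_l)+O(s)\Big).$$
These $N$ Wronskians have no zero on some interval $(0,\delta)$. By P\'olya's criterion \cite[Chapter XI]{KS}, a non-trivial combination of the $g_l$ then has at most $N-1$ zeros in this interval.
\end{proof}

\begin{Lemma}\label{Cubic}
Let $(\ell_j)$ and $(\tilde\ell_l)$ be two finite families of linearly independent linear forms. If $\sum_jc_j\ell_j^3=\sum_l\tilde c_l\tilde\ell_l^3$, then each $\ell_j$ with $c_j\ne0$ is proportional to some $\tilde\ell_l$.
\end{Lemma}

\begin{proof}
Discard the terms with zero coefficient. The second derivatives of the cubic form span the same space as the $\ell_j$, and also as the $\tilde\ell_l$. So the two families have the same common kernel, and we pass to the quotient by it. The Hessian determinant is then a non-zero multiple of $\prod_j\ell_j$, and also of $\prod_l\tilde\ell_l$. Unique factorization of polynomials gives the result.
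\end{proof}

\end{document}
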